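# What does it cost to climb $n$ levels of a planar molecule?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least $L^1$ norm of a control that steers a bilinear quantum system, with arbitrary precision, between two eigenstates $n$ levels apart. For the odd states of a rotating planar molecule, Boussaïd, Caponigro and Chambrion found that the first transition costs $\pi$. We prove that on this model the cost is $n+\Theta(n^{1/3})$. It is at least $n+1.68\,n^{1/3}-4$ and, for large $n$, at most $n+2.31\,n^{1/3}$. The lower bound holds, whatever the eigenvalues, for every tri-diagonal system with couplings of modulus at most $1/2$. We also find the order of the second term in the largest energy that the molecule can reach from an eigenstate with a given $L^1$ norm.

## 1. INTRODUCTION

### 1.1 Physical context

A polar molecule confined to a plane, in an electric field of fixed direction and intensity $u(t)$, obeys in suitable units
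$$
\mathrm i\,\partial_t\psi=-\partial_\theta^2\psi+u(t)\cos(\theta)\,\psi,\qquad \theta\in\mathbf R/2\pi\mathbf Z. \tag{1}
$$
Odd functions form an invariant subspace, and by *the planar molecule* we always mean the restriction of (1) to it. Its eigenstates are $\phi_k=\pi^{-1/2}\sin(k\theta)$, $k\ge1$, with energies $k^2$. The field couples neighbouring levels with strength $1/2$.

### 1.2 Cost of a transfer between distant levels

Boussaïd et al. (2013a) introduced the least $L^p$ norm $\mathcal C_p(\phi_j,\phi_k)$ needed to go from $\phi_j$ to an arbitrarily small neighbourhood of $\phi_k$. Under a generic non-degeneracy condition, they proved that $\mathcal C_p$ vanishes for $p>1$ and that $\mathcal C_1$ is a distance. For the planar molecule they obtained $\mathcal C_1(\phi_1,\phi_2)=\pi$.

Repeating their method level by level gives $\mathcal C_1(\phi_j,\phi_k)\le\pi n$, where $n=|j-k|$. We determine how far this can be improved. Uniformly in the starting level,
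$$
n+\kappa_-\,n^{1/3}-4\ \le\ \mathcal C_1(\phi_j,\phi_k)\ \le\ n+(\kappa_++o(1))\,n^{1/3}. \tag{2}
$$
Here
$$
\kappa_-=(9/2)^{1/3}|a|\approx1.682,\qquad \kappa_+=\pi^{4/3}/2\approx2.301,
$$
and $a\approx-1.0188$ is the largest zero of the derivative of the Airy function $\mathrm{Ai}$.

The exponent can be guessed as follows. A packet spread over $w$ levels climbs about $1-w^{-2}$ levels per unit of $L^1$ norm. Spreading and refocusing it wastes about $w$. The total waste $w+n/w^2$ is least when $w$ has order $n^{1/3}$. A proof must exclude every other strategy, and must refocus the whole packet, tails included, with one scalar control.

### 1.3 Content of the paper

Section 2 gives the framework, recalls earlier estimates and states the results. Section 3 proves the lower bound by a maximum principle for exponential moments. Section 4 constructs controls for the planar molecule and draws some consequences.

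## 2. TRI-DIAGONAL QUANTUM SYSTEMS

### 2.1 Abstract framework

Let $H$ be a Hilbert space with Hilbert basis $(\phi_k)_{k\ge1}$. We consider the equation $\dot\psi=(A+u(t)B)\psi$ with $u$ real.

**Assumption 1.**

1. $A$ is skew-adjoint and $A\phi_k=-\mathrm i\lambda_k\phi_k$, where the $\lambda_k$ are arbitrary real numbers.
2. $B$ is bounded and skew-adjoint, $\langle\phi_j,B\phi_k\rangle=0$ for $|j-k|\ge2$, and $|\langle\phi_k,B\phi_{k+1}\rangle|\le1/2$.

Any other bound on the couplings reduces to $1/2$ by rescaling $u$. The planar molecule satisfies Assumption 1.

For $u\in L^1(0,T)$, the propagator is defined by $\Upsilon^u_t\psi_0=e^{tA}y(t)$, where $y$ is given by the Dyson series of
$$
\dot y=u(t)B_t\,y,\qquad B_t=e^{-tA}Be^{tA},\qquad y(0)=\psi_0. \tag{3}
$$
The cost of a transfer is
$$
\mathcal C_1(\phi_j,\phi_k)=\sup_{\varepsilon>0}\ \inf\big\{\|u\|_{L^1(0,T)}:\ T>0,\ \|\Upsilon_T^u\phi_j-\phi_k\|<\varepsilon\big\}.
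$$

### 2.2 Known estimates

The upper bounds of Boscain et al. (2012), Chambrion (2012) and Boussaïd et al. (2013a) drive one transition at a time. So do the recent bounds of Chambrion (2026) on the related minimal time problem. In the other direction, Ehrenfest's theorem leads to $\mathcal C_1\ge n$. Boussaïd et al. (2013b) bound the energy and the population of high levels in terms of $\|u\|_{L^1}$.

The closest results concern state transfer along a chain of $n+1$ sites. We quote them for couplings bounded by $1/2$.

- With time-independent couplings, the optimal time of perfect transfer is asymptotic to $\pi n/2$ (Christandl et al., 2004; Yung, 2006).
- The scale $n^{1/3}$ is known from particular protocols of imperfect transfer. Osborne and Linden (2004) use Gaussian packets of that width. Apollaro et al. (2012) reach the amplitude $0.987$ in time about $n+3.239\,n^{1/3}$.
- Murphy et al. (2010) optimize time-dependent controls numerically. Román-Cortés et al. (2026) give a linear lower bound under a different constraint, on the sum of the squared couplings.

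To our knowledge, neither a delay of order $n^{1/3}$ valid for all time-dependent controls, nor a transfer of arbitrary precision at cost $n+O(n^{1/3})$, has been established before.

### 2.3 Main results

**Proposition 1.** *Let $(A,B)$ satisfy Assumption 1 and let $n=|j-k|\ge1$.*

*(i) $\mathcal C_1(\phi_j,\phi_k)\ge n+\kappa_-n^{1/3}-4$.*

*(ii) For $F\in(0,1)$, define $x_F>a$ by $\mathrm{Ai}(x_F)^3=F\,\mathrm{Ai}(a)^3$. There is a constant $C_F$, depending only on $F$, such that $|\langle\phi_k,\Upsilon^u_T\phi_j\rangle|\ge F$ implies*
$$
\|u\|_{L^1(0,T)}\ge n-(9/2)^{1/3}x_F\,n^{1/3}-C_F .
$$

One has $x_F<0$ as soon as $F\ge0.3$. The extra cost is therefore present even at modest precision.

**Proposition 2.** *There is a sequence $\epsilon_n\to0$ such that, for the planar molecule and all $j,k$ with $|j-k|=n\ge1$,*
$$
\mathcal C_1(\phi_j,\phi_k)\le n+(\kappa_++\epsilon_n)\,n^{1/3}.
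$$
*For every $M>0$, this remains true when the controls take only the values $0$ and $M$.*

Let $E(\psi)=\sum_kk^2|\langle\phi_k,\psi\rangle|^2$ be the energy of the molecule. Let $E_j(L)$ be the supremum of $E(\Upsilon^u_T\phi_j)$ over all $T$ and all $u$ with $\|u\|_{L^1(0,T)}\le L$.

**Proposition 3.** *For the planar molecule, as $L\to\infty$,*
$$
\kappa_--o(1)\ \le\ \frac{j+L-\sqrt{E_j(L)}}{(L/4)^{1/3}}\ \le\ \kappa_++o(1).
$$

The $L^1$ estimates of Boussaïd et al. (2013a) involve only $B$, provided that the transitions are non-degenerate. No such statement can hold for Proposition 2, even at first order.

**Proposition 4.** *Let $B$ be the control operator of the planar molecule. Let $\lambda_1=1$ and let the gaps $\lambda_{k+1}-\lambda_k$ be alternately $1$ and $2$, so that transitions sharing a level have different frequencies. Then, for every $n\geq 1$,*
$$
\liminf_{j\to\infty}\mathcal C_1(\phi_j,\phi_{j+n})\ge\pi n/2 .
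$$

## 3. PROOF OF PROPOSITION 1

Exponential weights are a standard source of propagation bounds (see, e.g., Cedzich et al., 2024). We apply an uncertainty relation to the *weighted* state. This gives a nonlinear parabolic inequality in which the exponent of the weight is the space variable.

### 3.1 Evolution of the exponential moments

The first lemma is a form of the uncertainty relation between angle and angular momentum (Carruthers and Nieto, 1968). Put $G(v)=\sqrt{4v/(1+4v)}$. This function increases on $[0,\infty)$ and is less than $1$.

**Lemma 5.** *Let $x$ be a real unit vector of $\ell^2(\mathbf Z)$ such that the distribution $(x_k^2)$ has finite variance $v$. Then $\sum_kx_kx_{k+1}\le G(v)$.*

**Proof:** Let $m$ be the mean and $b=\sum x_kx_{k+1}$. A shift of index gives $b=\sum(k-m)x_k(x_{k-1}-x_{k+1})$. Moreover,
$$
\sum(x_{k-1}-x_{k+1})^2=4-\sum(x_{k-1}+x_{k+1})^2\le4-4b^2 ,
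$$
because $2b=\sum x_k(x_{k-1}+x_{k+1})$. By the Cauchy–Schwarz inequality, $b^2\le4v(1-b^2)$. ∎

Let $y$ solve (3) with $y(0)=\phi_j$. Put $p_k=|\langle\phi_k,y\rangle|^2$, with $p_k=0$ for $k\le0$. Since $B_t$ is skew-adjoint and tri-diagonal,
$$
\dot p_k=J_{k-1}-J_k\quad\text{with}\quad|J_k|\le|u|\sqrt{p_kp_{k+1}}. \tag{4}
$$
Fix a sign and define, for $\mu\ge0$,
$$
\Lambda=\log\sum_ke^{\pm\mu(k-j)}p_k,\qquad\nu=2\sinh(\mu/2).
$$
The operators $B_t$ are uniformly bounded on each exponentially weighted $\ell^2$ space. The Dyson series thus converges in these spaces, which justifies the differentiations below.

The distribution $x_k^2=e^{\pm\mu(k-j)-\Lambda}p_k$, with $x_k\ge 0$, has variance $\partial_\mu^2\Lambda$. Summation by parts in (4) and Lemma 5 give
$$
\partial_t\Lambda\le|u|\,\nu\sum_kx_kx_{k+1}\le|u|\,\nu\,G(\partial^2_\mu\Lambda).
$$
We now regard $\Lambda$ as a function of $\ell=\int_0^t|u|$ and $\mu$, and extend it as a constant in $\ell$ for $\ell\ge\|u\|_{L^1(0,T)}$. Then $\Lambda$ and $\partial_\mu^2\Lambda$ are continuous and, for $0\le \ell_1\le\ell_2$,
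$$
\Lambda(\ell_2,\mu)-\Lambda(\ell_1,\mu)\le\nu\int_{\ell_1}^{\ell_2}G\big(\partial_\mu^2\Lambda(\ell,\mu)\big)\,\mathrm d\ell. \tag{5}
$$
In particular, $\Lambda\le\ell\nu$.

### 3.2 A self-similar profile

Put $c=(9/8)^{1/3}$ and $\gamma=c|a|=2^{-2/3}\kappa_-\approx1.060$. Recall that $\mathrm{Ai}''=x\,\mathrm{Ai}$, that $\mathrm{Ai}>0$ on $[a,\infty)$, and that $\mathrm{Ai}$ and $\mathrm{Ai}'$ decay faster than any exponential at $+\infty$. Let $w=-\mathrm{Ai}'/\mathrm{Ai}$.

**Lemma 6.** *The map $x\mapsto\xi=3w(x)/c$ is a diffeomorphism from $[a,\infty)$ onto $[0,\infty)$. The function $q(\xi)=\xi^2/8-cx$ decreases from $q(0)=\gamma$ to $0$, and*
$$
\frac\xi4-q'(\xi)=\frac3{8q(\xi)}. \tag{6}
$$
*Its primitive $r(\xi)=\int_0^\xi q$ satisfies*
$$
\frac{\xi^3}{24}-r(\xi)=cx\xi+3\log\frac{\mathrm{Ai}(x)}{\mathrm{Ai}(a)}. \tag{7}
$$

**Proof:** The derivative of $\mathrm{Ai}'^2-x\,\mathrm{Ai}^2$ is $-\mathrm{Ai}^2$. Hence
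$$
w'(x)=w(x)^2-x=\frac{\int_x^\infty\mathrm{Ai}^2}{\mathrm{Ai}(x)^2}=\int_0^\infty\exp\Big(-2\int_0^hw(x+v)\,\mathrm dv\Big)\mathrm dh .
$$
So $w'>0$ and $w^2>x$, and $w$ increases from $w(a)=0$ to infinity. The last expression then shows that $w'$ decreases to $0$.

Since $c^3=9/8$, we have $q=c(w^2-x)=cw'$. Therefore
$$
\frac\xi4-q'=c\,\frac{\mathrm dx}{\mathrm d\xi}=\frac{c^2}{3w'}=\frac3{8q}.
$$
Finally, the left side of (7) equals $\int_0^\xi cx\,\mathrm d\xi=cx\xi-3\int_a^xw$. ∎

### 3.3 A maximum principle

**Proposition 7.** *For all $\ell\ge0$ and $\mu\ge0$,*
$$
\Lambda(\ell,\mu)\le\ell\nu-r(\mu\ell^{1/3})+2\mu. \tag{8}
$$

**Proof:** For $\ell\le1$, this follows from $\Lambda\le\ell\nu$ and $r(\xi)\le\gamma\xi$.

Fix $L>1$. On $[1,L]\times[0,\infty)$ we compare $\Lambda$ with
$$
\overline\Lambda(\ell,\mu)=\ell\nu-r(\mu\ell^{1/3})+\big(2-\tfrac23\ell^{-1/3}\big)\mu .
$$
We have $\Lambda-\overline\Lambda\le r(\mu\ell^{1/3})-\frac43\mu$. This is nonpositive when $\ell=1$ and when $\mu=0$. It is also nonpositive for large $\mu$, uniformly in $\ell\le L$, because $r(\xi)=o(\xi)$.

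Suppose that $\Lambda-\overline\Lambda$ takes a positive value. It then attains its maximum at a point with $\ell>1$ and $\mu>0$. At this point $\partial^2_\mu\Lambda\le\partial^2_\mu\overline\Lambda$. Applying (5) on $[\ell-h,\ell]$ and letting $h\to0$, we get
$$
\partial_\ell\overline\Lambda\le\nu\,G(\partial_\mu^2\overline\Lambda). \tag{9}
$$
Put $\xi=\mu\ell^{1/3}$ and $\eta=\mu q(\xi)/(3\nu\ell^{2/3})$. Since $\nu\ge\mu$ and $q'\le0$, identity (6) gives
$$
\partial_\mu^2\overline\Lambda=\frac{\ell\nu}4-\ell^{2/3}q'(\xi)\le\frac\nu\mu\,\ell^{2/3}\Big(\frac\xi4-q'(\xi)\Big)=\frac1{8\eta}.
$$
Consequently,
$$
\nu\,G(\partial^2_\mu\overline\Lambda)\le\frac{\nu}{\sqrt{1+2\eta}}\le\nu-\nu\eta+\tfrac32\nu\eta^2\le\nu-\nu\eta+\frac{\gamma^2}6\,\mu\ell^{-4/3}.
$$
On the other hand, $\partial_\ell\overline\Lambda=\nu-\nu\eta+\frac29\mu\ell^{-4/3}$. As $\gamma^2<4/3$, this contradicts (9). Hence $\Lambda\le\overline\Lambda$, which implies (8). ∎

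### 3.4 Lower bounds for the cost

Assume $k=j+n$; the case $k=j-n$ uses the opposite signs. Let $L\ge\|u\|_{L^1(0,T)}$, and choose a time $t$ that splits the norm of $u$ into equal halves.

Let $z$ be the solution of the equation in (3) with $z(T)=\phi_k$. Up to phases of its coordinates, $z(T-\cdot)$ is a trajectory of $(-A,-B)$, and this pair satisfies Assumption 1. So Proposition 7 applies to both $y(t)$ and $z(t)$, with $\ell=L/2$. By unitarity and the Cauchy–Schwarz inequality,
$$
|\langle\phi_k,\Upsilon_T^u\phi_j\rangle|^2=|\langle z(t),y(t)\rangle|^2\le e^{-\mu n}\Big(\sum_le^{\mu(l-j)}|y_l(t)|^2\Big)\Big(\sum_le^{-\mu(l-k)}|z_l(t)|^2\Big).
$$
With $\omega=(L/2)^{1/3}$, it follows that
$$
\log|\langle\phi_k,\Upsilon^u_T\phi_j\rangle|\le L\sinh(\mu/2)-r(\mu\omega)+2\mu-\frac{\mu n}2. \tag{10}
$$

*Proof of (i).* Let $L>\mathcal C_1(\phi_j,\phi_k)$. Then the right side of (10) is nonnegative for every $\mu$. Dividing by $\mu/2$ and letting $\mu\to0$ yields
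$$
n\le L-2\gamma\omega+4=L-\kappa_-L^{1/3}+4 .
$$
The same argument with $\Lambda\le\ell\nu$ in place of (8) yields $L\ge n$. Hence $L\ge n+\kappa_-n^{1/3}-4$.

*Proof of (ii).* Take $L=\max(2,\|u\|_{L^1})$, $\xi=3w(x_F)/c$ and $\mu=\xi/\omega$. With implied constants depending only on $F$,
$$
L\sinh(\mu/2)=L\mu/2+\xi^3/24+O(\omega^{-2}).
$$
By (7), $\xi^3/24-r(\xi)=cx_F\xi+\log F$. Thus (10) gives
$$
n\le L+(9/2)^{1/3}x_FL^{1/3}+O(1).
$$
If $L\ge n+(9/2)^{1/3}|x_F|n^{1/3}$, there is nothing to prove. Otherwise $L=n+O(n^{1/3})$, and $L^{1/3}$ may be replaced by $n^{1/3}$ up to $O(1)$. ∎

## 4. THE PLANAR MOLECULE

We prescribe the populations along the transfer, solve for the couplings that produce them, and realize these couplings by trains of pulses.

### 4.1 The averaged model

In the basis $e_k=(-\mathrm i)^k\phi_k$, with $e_0=0$, one has $Be_k=\frac12(e_{k+1}-e_{k-1})$. Let $\sigma$ be a finite positive measure on $\mathbf R$, with mass $|\sigma|$. Put $\widehat\sigma(\lambda)=\int e^{\mathrm i\lambda\tau}\mathrm d\sigma(\tau)$ and $B_\sigma=\int B_\tau\,\mathrm d\sigma(\tau)$, the integral being taken in the strong sense. Then $\|B_\sigma\|\le|\sigma|$ and
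$$
B_\sigma e_k=\tfrac12\Big(\widehat\sigma(2k+1)\,e_{k+1}-\overline{\widehat\sigma(2k-1)}\,e_{k-1}\Big). \tag{11}
$$

Fix $M>0$. For unit vectors $x,x'$, define $d(x,x')$ like $\mathcal C_1$, but using only piecewise constant controls with values in $\{0,M\}$ and times $T\in2\pi\mathbf N$. By unitarity, $d$ satisfies the triangle inequality. It is also lower semicontinuous in $x'$.

The next lemma is a version of the usual convexification argument (Agrachev and Chambrion, 2006; Boscain et al., 2012). It relies on the product formula of Chernoff (1968): if $U(h)$ are contractions, $U(0)=I$, and $(U(h)-I)/h$ converges strongly to a bounded operator $X$ as $h\to0^+$, then $U(h/N)^N\to e^{hX}$ strongly as $N\to\infty$.

**Lemma 8.** *Let $x:[t_0,t_1]\to H$ be a $C^2$ path of unit vectors, and let $b$ be a continuous function. Assume that for every $t$ there is a positive measure $\sigma_t$ with $\dot x(t)=B_{\sigma_t}x(t)$ and $|\sigma_t|\le b(t)$. Then $d(x(t_0),x(t_1))\le\int_{t_0}^{t_1}b$.*

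**Proof:** Let $\tau\in[0,2\pi)$ and let $h$ be small. On $[0,2\pi]$, take $u=M$ on $[\tau,\tau+h/M]$ and $u=0$ elsewhere. Since $e^{2\pi A}=I$, we have $\Upsilon^u_{2\pi}\psi=\psi+hB_\tau\psi+o(h)$ for every $\psi$.

If $\sigma$ has finite support, concatenating such controls gives a propagator $U(h)$ of cost $h|\sigma|$ with $U(h)\psi=\psi+hB_\sigma\psi+o(h)$. By the product formula,
$$
d(\psi,e^{hB_\sigma}\psi)\le h|\sigma|\qquad\text{for all }h\ge0.
$$
This extends to every $\sigma$. Indeed, $B_\sigma$ is a strong limit of operators $B_{\sigma'}$ with $\sigma'$ finitely supported and $|\sigma'|=|\sigma|$.

Now $x(t+h)=e^{hB_{\sigma_t}}x(t)+O(h^2)$ uniformly in $t$. Along a subdivision of step $h$, the errors add up to $O(h)$ by unitarity. The costs add up to at most a Riemann sum of $b$. We conclude by letting $h\to0$. ∎

For example, the measure $\pi^{-1}(1+\cos((2l+1)\tau))\,\mathrm d\tau$ on $[0,2\pi]$ has mass $2$ and couples only $e_l$ and $e_{l+1}$. So a rotation from $e_l$ towards $e_{l+1}$, by an angle at most $\pi/2$, costs at most $2\pi$. We call it an *elementary rotation*.

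### 4.2 Trains of pulses

If $h(y)=\int e^{\mathrm i\beta y}\,\mathrm d\varpi(\beta)$ for a complex measure $\varpi$, let $\|h\|_{\mathcal F}$ be the total variation of $\varpi$. This norm is invariant under translations and dilations, and $\|h\|_{\mathcal F}\le C\|h\|_{H^1(\mathbf R)}$. Throughout Sections 4.2 to 4.4, $C$ and the implied constants are absolute.

Take a smooth even function that is positive on $(-\frac14,\frac14)$ and zero elsewhere. Let $K$ be its convolution with itself, normalized by $K(0)=1$. Then $K$ is positive on $(-\frac12,\frac12)$ and zero elsewhere. Moreover, $K(\eta)=\frac1{2\pi}\int W(\theta)e^{\mathrm i\eta\theta}\mathrm d\theta$ for a Schwartz function $W\ge0$.

**Lemma 9.** *Let $m>0$ and $\|h\|_{\mathcal F}<\infty$. There is a positive measure $\sigma$ of mass $\|h\|_{\mathcal F}$ such that*
$$
\widehat\sigma(2m+2y)=K(y/m)\,h(y)\qquad\text{for }|y|\le m/2 .
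$$

**Proof:** By integrating over the polar decomposition of $\varpi$, it suffices to treat $h(y)=e^{\mathrm i(\alpha+\beta y)}$. Put
$$
\theta_l=\alpha-m\beta+2\pi l,\qquad\tau_l=\frac\beta2+\frac{\theta_l}{2m},\qquad\sigma=\sum_{l\in\mathbf Z}W(\theta_l)\,\delta_{\tau_l}.
$$
Modulo $2\pi$, we have $(2m+2y)\tau_l=\alpha+\beta y+\theta_l\,y/m$. For $|\eta|\le\frac12$, the Poisson formula gives
$$
\sum_{l}W(\theta_l)e^{\mathrm i\eta\theta_l}=\sum_{l}K(\eta-l)e^{\mathrm il\theta_0}=K(\eta).
$$
Taking $\eta=y/m$ proves the identity, and taking $\eta=0$ shows that $|\sigma|=1$. ∎

### 4.3 A packet of variable width

Fix $j,n\ge1$. For $0<t<n$, the packet has centre $m=j+t$. Its variance $s(t)$ follows the cycloid
$$
s=S\sin^2\vartheta,\qquad t=2\pi S^{3/2}\int_0^\vartheta\sin^2,\qquad S=(n/\pi^2)^{2/3},\qquad 0<\vartheta<\pi .
$$
A direct computation, with the bound $\int_0^\vartheta\sin^2\ge\frac13\sin^3\vartheta$, gives
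$$
\pi^2\dot s^2=\frac1s-\frac1S,\qquad s^{3/2}\le\min(t,n-t),\qquad\int_0^n\frac{\mathrm dt}s=2\pi^{4/3}n^{1/3}. \tag{12}
$$
Since $n/S=\pi^{4/3}n^{1/3}$, it follows that
$$
\int_0^n\Big(\frac1{6s}+\frac{\pi^2}6\dot s^2\Big)\mathrm dt=\kappa_+n^{1/3}. \tag{13}
$$
In this subsection and the next, we consider only times at which $s$ exceeds a large absolute constant.

**The Gaussian populations.** Let $\rho_s$ be the centred Gaussian density of variance $s$. For $k\in\mathbf Z$, put
$$
y_k=k+\tfrac12-m,\qquad z_k=\frac{y_k}s,\qquad Q_k=\int_{y_k}^\infty\rho_s,\qquad p_k=Q_{k-1}-Q_k .
$$
With $I_s(z)=\int_0^1e^{zv-v^2/(2s)}\mathrm dv$, we have
$$
p_k=\rho_s(y_k)I_s(z_k),\qquad p_{k+1}=\rho_s(y_k)I_s(-z_k),\qquad\dot Q_k=\rho_s(y_k)\big(1+\tfrac12\dot sz_k\big).
$$
Therefore $\dot Q_k=V(z_k)\sqrt{p_kp_{k+1}}$, where
$$
V(z)=\big(1+\tfrac12\dot sz\big)f_s(z),\qquad f_s(z)=\big(I_s(z)I_s(-z)\big)^{-1/2}.
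$$
Note that $f_s\le e^{1/(2s)}f$, where
$$
f(z)=f_\infty(z)=\frac{z/2}{\sinh(z/2)} .
$$

**Removing the tails.** Let $\zeta$ be smooth and nonincreasing, equal to $1$ on $(-\infty,0]$ and to $0$ on $[\frac12,\infty)$. Put $R=s^{5/4}$ and $\zeta_k=\zeta(|y_k|-R)$. By (12),
$$
|\dot\zeta_k|\le C,\qquad R+2\le\tfrac14\min(t,n-t)\le m/4 . \tag{14}
$$
Define
$$
\widetilde Q_k=\begin{cases}\zeta_k^2Q_k&\text{if }y_k\ge0,\\ 1-\zeta_k^2(1-Q_k)&\text{if }y_k<0,\end{cases}
\qquad\widetilde p_k=\widetilde Q_{k-1}-\widetilde Q_k .
$$

**Lemma 10.** *The $\widetilde p_k$ form a probability distribution supported in $|k-m|<R+1$, and $x=\sum_k\sqrt{\widetilde p_k}\,e_k$ is smooth in $t$. There are real numbers $v_k(t)$ such that*
$$
\dot x_k=\tfrac12(v_{k-1}x_{k-1}-v_kx_{k+1}),\qquad\sum_k|v_k-V(z_k)|\le Cs\,e^{-s^{1/4}/3}. \tag{15}
$$

**Proof:** The support and the total mass are clear from the definition. We treat the indices with $y_k\ge0$, the others being symmetric.

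Since $\zeta_{k+1}\le\zeta_k$, we have $\widetilde p_{k+1}\ge\zeta_k^2p_{k+1}\ge0$. If $\widetilde p_{k+1}$ vanishes at some time, then $\zeta_k=0$ at that time. In that case $\zeta_{k+1}=0$ at all nearby times, so that $x_{k+1}=\zeta_k\sqrt{Q_k}$ there. Hence $x$ is smooth.

Put $v_k=\dot{\widetilde Q}_k/(x_kx_{k+1})$ if $x_kx_{k+1}>0$, and $v_k=0$ otherwise. There are three cases.

- If $y_k\le R-1$, the cutoff has no effect and $v_k=V(z_k)$.
- If $\zeta_k=0$, then $\dot{\widetilde Q}_k=0$ and $v_k=0$.
- If $y_k>R-1$ and $\zeta_k>0$, then $\zeta_{k-1}=1$ and $\widetilde p_k\ge p_k$. Thus $x_kx_{k+1}\ge\zeta_k\sqrt{p_kp_{k+1}}>0$. Using $Q_k\le\rho_s(y_k)/z_k$ and $z_k\ge1$, we get
$$
|v_k|\le\frac{|\dot Q_k|+2|\dot\zeta_k|Q_k}{\sqrt{p_kp_{k+1}}}\le C(1+z_k)f(z_k)\le Ce^{-z_k/3}.
$$

Since also $|V(z)|\le Ce^{-|z|/3}$, summing over $|y_k|>R-1$ gives the estimate in (15).

In every case $\dot{\widetilde Q}_k=v_kx_kx_{k+1}$. This gives the equation in (15) wherever $x_k>0$. If $x_k=0$, then $v_{k-1}=v_k=0$, and $\dot x_k=0$ because $x_k$ is smooth and nonnegative. ∎

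### 4.4 Cost of following the packet

**Lemma 11.** *There is a positive measure $\sigma_t$ such that $\dot x(t)=B_{\sigma_t}x(t)$ and*
$$
|\sigma_t|\le1+\frac1{6s}+\frac{\pi^2}6\dot s^2+o(1/s). \tag{16}
$$
*The remainder is uniform in $j$, $n$ and $t$ as $s\to\infty$.*

**Proof:** *Step 1: reduction to a Fourier norm.* Since $K$ is even, we can write $1/K(\eta)=1+\eta^2K_1(\eta)$ on $[-\frac14,\frac14]$, with $K_1$ smooth and compactly supported. Put $\delta=s/m$, so that $\delta\le s^{-1/2}$ by (12). Define
$$
U(z)=V(z)\big(1+\delta^2z^2K_1(\delta z)\big),
$$
$$
h(y)=U(y/s)+\sum_{|y_k|\le m/4}\frac{v_k-V(z_k)}{K(y_k/m)}\;\frac{\sin\pi(y-y_k)}{\pi(y-y_k)} .
$$
Then $K(y_k/m)h(y_k)=v_k$ whenever $|y_k|\le m/4$. Since $2m+2y_k=2k+1$, Lemma 9 provides $\sigma_t$ with $\widehat{\sigma_t}(2k+1)=v_k$ for these $k$. By (14), they include all transitions $(k,k+1)$ that meet the support of $x$. So (11) and (15) give $\dot x=B_{\sigma_t}x$.

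The function $\sin(\pi y)/(\pi y)$ has $\mathcal F$-norm $1$. Hence, by (15),
$$
|\sigma_t|=\|h\|_{\mathcal F}\le\|U\|_{\mathcal F}+o(1/s).
$$

*Step 2: expansion of $U$.* Let $\mathbf E_z$ be the mean for the probability density proportional to $e^{zv}$ on $[0,1]$. For a bounded function $\chi$, both $\mathbf E_z\chi$ and its derivative in $z$, which is the covariance of $v$ and $\chi$, are bounded by $\sup|\chi|$. Thus
$$
\frac{I_s(z)}{I_\infty(z)}=\mathbf E_z\,e^{-v^2/(2s)}=1-\frac{\mathbf E_zv^2}{2s}+O(s^{-2}),
$$
uniformly on $\mathbf R$, together with the first derivative.

The functions $f$ and $f'$ decay exponentially, and $|\dot s|,\delta\le s^{-1/2}$. We obtain, in $H^1(\mathbf R)$,
$$
U=f+\tfrac12\dot s\,zf+\frac gs+O(s^{-3/2}),
$$
where
$$
g(z)=f(z)\Big(\frac{\mathbf E_zv^2+\mathbf E_{-z}v^2}4+s\delta^2K_1(0)z^2\Big).
$$
The function $g$ is real and even, and $g(0)=1/6$. So $g(z)=\int e^{\mathrm i\beta z}\Gamma(\beta)\,\mathrm d\beta$ with $\Gamma$ real and $\int\Gamma=1/6$. Since $0\le s\delta^2\le1$, we have $|\Gamma|\le D$ for a fixed integrable function $D$.

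*Step 3: the norm of $U$.* We use the classical identity
$$
f(z)=\int e^{\mathrm i\beta z}\varphi(\beta)\,\mathrm d\beta,\qquad\varphi(\beta)=\frac{\pi}{2\cosh^2(\pi\beta)} .
$$
Here $\varphi>0$, $\int\varphi=1$ and $\int\varphi\tanh^2(\pi\beta)=1/3$. The function $f+\frac12\dot s\,zf$ is the Fourier transform of
$$
Z=\varphi+\tfrac{\mathrm i}2\dot s\varphi'=\varphi\,\big(1-\mathrm i\pi\dot s\tanh(\pi\beta)\big).
$$
It follows that $\int|Z|\le1+\pi^2\dot s^2/6$ and $0\le1-\varphi/|Z|\le1/s$.

For real $b$, we have both $|Z+b|\le|Z|+|b|$ and $|Z+b|\le|Z|+b\varphi/|Z|+b^2/(2\varphi)$. Taking $b=\Gamma/s$ gives
$$
\Big|Z+\frac\Gamma s\Big|\le|Z|+\frac\Gamma s+\frac D{s^2}+\frac1s\min\Big(2D,\frac{D^2}{2s\varphi}\Big).
$$
By dominated convergence, the integral of the minimum tends to $0$. Integrating over $\beta$, we find
$$
\|U\|_{\mathcal F}\le1+\frac{\pi^2}6\dot s^2+\frac1{6s}+o(1/s).\qquad∎
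$$

### 4.5 Proof of Proposition 2

Let $\epsilon>0$. Choose $s_0$ so large that, for $s\ge s_0$, the construction applies and the remainder in (16) is at most $\epsilon/s$. Take $n$ so large that $S\ge2s_0$, and let $t_0$ be the first time at which $s=s_0$. On $(0,t_0]$, (12) gives $\dot s\ge1/(\pi\sqrt{2s_0})$. Hence $t_0\le5s_0^{3/2}$.

The vector $x(t_0)$ has nonnegative coordinates and is supported in $[j,j+2t_0]$. It is reached from $e_j$ by at most $2t_0$ elementary rotations, each of which fixes one coordinate. Likewise, $x(n-t_0)$ is supported in $[j+n-2t_0,j+n]$. At most $2t_0$ elementary rotations, each emptying the lowest occupied level, take it to $e_{j+n}$.

On $[t_0,n-t_0]$ we apply Lemmas 8 and 11. With (12) and (13), this gives
$$
d(e_j,e_{j+n})\le n+\big(\kappa_++2\pi^{4/3}\epsilon\big)n^{1/3}+40\pi s_0^{3/2}.
$$
The number $s_0$ does not depend on $j$, $n$ or $M$, and $\epsilon$ is arbitrary. For the remaining small values of $n$, elementary rotations give $d(e_j,e_{j+n})\le2\pi n$. A final free evolution adjusts the phase at no cost. This proves the result for $k>j$.

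Complex conjugation fixes every $\phi_l$ and changes $A+uB$ into its opposite. So the reversed control $u(T-\cdot)$ steers $\phi_k$ to $\phi_j$ with the same precision and the same norm. This proves the result for $k<j$. ∎

**Remark 1.** Boussaïd et al. (2013a) ask about costs with $0<p<1$. For the planar molecule, the controls above satisfy $\int|u|^p=M^{p-1}\|u\|_{L^1}$. Letting $M\to\infty$ gives $\mathcal C_p=0$. Under the constraint $|u|\le1$, one has $\int|u|^p\ge\|u\|_{L^1}$, with equality for controls with values in $\{0,1\}$. The optimal value of $\int|u|^p$ then satisfies both bounds in (2).

**Remark 2.** Consider a chain of $n+1$ sites whose couplings are independent functions of time, of modulus at most $1/2$. The least time of perfect transfer between its ends also satisfies (2). Indeed, Section 3 uses only unitarity and (4), here with $|u|=1$. Conversely, our path stays in $[j,j+n]$, and the couplings $v_k/2$ that generate it have modulus at most $|\sigma_t|/2$. A change of time brings them below $1/2$.

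### 4.6 Proof of Proposition 3

Let $\|u\|_{L^1}\le L$ and $E=E(\Upsilon^u_T\phi_j)$. Put $\mu=L^{-3/4}$ and
$$
X=\mu j+L\nu-r(\mu L^{1/3})+2\mu .
$$
The function $v\mapsto\cosh(\mu\sqrt v)$ is convex. Jensen's inequality and (8) therefore give
$$
e^{\mu\sqrt E}\le2\cosh(\mu\sqrt E)\le\sum_k(1+e^{\mu k})\,|\langle\phi_k,\Upsilon^u_T\phi_j\rangle|^2\le1+e^X .
$$
Since $r(\xi)=\gamma\xi+O(\xi^2)$ near $0$, we have $X/\mu=j+L-\gamma L^{1/3}+2+o(1)$. In particular $e^{-X}/\mu\to0$. Thus
$$
\sqrt{E_j(L)}\le j+L-\kappa_-(L/4)^{1/3}+2+o(1).
$$

For the converse, stop the construction of Section 4.5 at $t=n/2$. By the symmetry of the cycloid, the cost is at most $n/2+(\kappa_+/2+o(1))n^{1/3}$. This is less than $L$ for an integer $n$ such that
$$
n/2=L-(\kappa_++o(1))(L/4)^{1/3}.
$$
The populations of $x(n/2)$ are symmetric about $j+n/2$, so $E(x(n/2))\ge(j+n/2)^2$. As $E$ is lower semicontinuous on $H$, we conclude that $\sqrt{E_j(L)}\ge j+n/2$. ∎

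### 4.7 Proof of Proposition 4

Extend the system to $\ell^2(\mathbf Z)$ by continuing the gaps periodically. For $\|u\|_{L^1}\le L$, the original and extended solutions issued from $e_j$ differ by at most $2\sum_{l\ge j}L^l/l!$, because their Dyson series agree below order $j$.

Let $y$ be the extended solution of (3). Define $Ne_k=ke_k$ and $\Sigma e_k=e_{k+2}$. The operator $P_t=[N,B_t]$ is bounded and self-adjoint, and
$$
\frac{\mathrm d}{\mathrm dt}\langle y,Ny\rangle=u\,\langle y,P_ty\rangle,\qquad P_t^2=\tfrac12+\tfrac14\big(e^{3\mathrm it}\Sigma+e^{-3\mathrm it}\Sigma^{-1}\big).
$$
Since $\Sigma$ commutes with $B_t$, its spectral measure in the state $y(t)$ remains the uniform measure on the circle. Hence
$$
|\langle y,P_ty\rangle|\le\langle y,|P_t|y\rangle=\frac1{2\pi}\int_0^{2\pi}|\cos(\beta/2)|\,\mathrm d\beta=\frac2\pi .
$$
The mean level therefore moves by at most $2L/\pi$.

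Suppose that $\mathcal C_1(\phi_j,\phi_{j+n})<L$ for infinitely many $j$. Along these $j$, there are controls of norm at most $L$ for which $|y_{j+n}(T)|\to1$. The bound $\Lambda\le L\nu$ also holds on $\mathbf Z$, with both signs, so the displacements have uniformly bounded exponential moments. The mean displacement thus tends to $n$, and $n\le2L/\pi$. ∎

## 5. CONCLUSION AND PERSPECTIVES

### 5.1 Conclusion

For the odd states of the planar molecule, the $L^1$ cost of climbing $n$ levels exceeds $n$ by a term of exact order $n^{1/3}$. The constants in the two bounds differ by a factor less than $1.37$. The lower bound cannot be beaten by changing the eigenvalues, nor by controlling each coupling separately under the same bound. The upper bound is achieved by a single on–off field, but it fails for some other non-degenerate spectra.

### 5.2 Future works

We have not proved that $(\mathcal C_1(\phi_1,\phi_{n+1})-n)/n^{1/3}$ converges, and we do not claim that $\kappa_-$ or $\kappa_+$ is optimal. It would be interesting to identify the limit, if it exists, and to decide whether it is the same for the molecule as for the chain of Remark 2.
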